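# Dimension-free randomized smoothing against position-blind attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

For $p\ge2$, randomized smoothing with noise of scale $\sigma$ cannot certify a worst-case $\ell_p$ radius beyond order $\sigma d^{1/p-1/2}$. We show that the dimension $d$ can be replaced by the amount of information the attacker uses to position its perturbation. Call a random perturbation *blind* if it is exchangeable or comes from a convolutional generator with bounded receptive field. Its law may be chosen with full knowledge of the classifier and the input. We construct one smoothing measure under which every blind perturbation, up to an $\ell_p$ radius of order $\sigma k^{1/p-1/2}$, is adversarial with probability at most $e^{-k}$. This holds for all $p\ge2$ and $k\ge1$ at once, and the certificate needs only the top class probability. We then determine the optimal $\ell_\infty$ radius, up to constants, under every constraint on the tails of the noise. It is dimension-free exactly when a Denjoy–Carleman series converges. For generalized Gaussian tails, this means shape less than one.

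## 1. Introduction

An adversarial example for a classifier $f$ at an input $x\in\mathbb R^d$ is a point $x+v$, with $v$ small in an $\ell_p$ norm, that receives a different label. A certified defense proves that such points do not exist within some radius.

Randomized smoothing [4, 14, 15] obtains certificates for arbitrary classifiers by taking a majority vote under added noise. Its main weakness is the $\ell_\infty$ norm, where noise of scale $\sigma$ certifies only a radius of order $\sigma/\sqrt d$ [1, 13, 23]. Hayes [9] met this obstacle while smoothing with generalized Gaussians. He asked whether one could at least certify an $\ell_p$ ball that fills 99% of the volume of an $\ell_\infty$ ball. This needs $p$ of order $d$, where his radius has already vanished.

Behind that question lies a more general one: can smoothing certify, at a dimension-free radius, that adversarial perturbations are rare? Small volume is not enough, because an attacker can choose its own distribution. It can use the vertices of the cube, or train a generator of harmful textures. A useful certificate should make the adversarial set rare under all of these laws at once.

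In this work, we give such a certificate and find its limits. Firstly, we build a smoothing measure with *random cumulants* that absorbs every exchangeable or convolutionally generated perturbation of small constant amplitude. An attacker who steers such a perturbation with $m$ bits of feedback needs $\ell_\infty$ norm of order $\sigma/\sqrt m$, in every dimension. Secondly, we prove a matching bound for all additive smoothing measures. It shows that heavy tails are necessary: Gaussian tails cost a factor $\sqrt{\log d}$, and exponential tails cost $\log\log d$. Noise with independent coordinates cannot pass $d^{-1/4}$ under any tail constraint.

## 2. Certified defenses against blind attacks

This section reviews earlier certificates, defines the threat model, and states the results. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Background on smoothing certificates

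Lecuyer et al. [14] derived smoothing certificates from differential privacy, and Li et al. [15] from Rényi divergence. Cohen et al. [4] found the exact certificate for Gaussian noise. Kumar et al. [13] proved the $d^{1/p-1/2}$ barrier for i.i.d. noise, and Blum et al. [1] and Yang et al. [23] proved it for general additive noise.

Other work considers random perturbations. Fawzi et al. [5] compare random and adversarial robustness under a curvature assumption on the decision boundary. Weng et al. [22] and Robey et al. [18] study robustness with high probability under a prescribed perturbation law. Rusak et al. [19] let an adversary choose the law by training a small convolutional noise generator, and defend against it empirically. Our threat model contains such generators, with arbitrary weights.

### 2.2 Certification of blind perturbations

We index the $d\ge2$ coordinates by $\Gamma\times\{1,\dots,n\}$. Here $\Gamma$ is a finite abelian group, such as a pixel grid with periodic boundary, and $n$ is the number of channels. Fix a nonempty window $\mathcal N\subseteq\Gamma$ and put $\Delta=n|\mathcal N|$.

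**Definition 2.1.** A random vector $V\in\mathbb R^d$ is *generated* if
$$V_{(\gamma,a)}=\varphi_a\big((\omega_{\gamma+\gamma'})_{\gamma'\in\mathcal N}\big),$$
where the seeds $(\omega_\gamma)_{\gamma\in\Gamma}$ are independent and uniform on $[0,1]$, and $\varphi_1,\dots,\varphi_n$ are arbitrary Borel functions. It is *shuffled* if it is a uniformly random rearrangement of a fixed vector. It is *blind* if its law is a mixture of generated and shuffled laws.

In a generated vector, each coordinate reads at most $\Delta$ seeds and each seed is read by $\Delta$ coordinates. Every exchangeable law is blind.

We measure the size of a smoothing noise $Z$ by its tails. A *budget* is a sequence $0<t_1\le t_2\le\cdots$, and $Z$ is *within budget* if
$$\frac1d\sum_{i=1}^d\mathbb P(|Z_i|>t_j)\le100^{-j}\qquad\text{for all }j\ge1. \tag{1}$$
We write $L_N=\sum_{j=1}^N1/t_j$. The generalized Gaussian with density proportional to $e^{-|z/\sigma|^s}$ has quantiles $t_j$ of order $\sigma j^{1/s}$.

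**Problem statement.** Fix a Borel classifier $f$, an input $x$ and a label $y$. Put
$$A=\{z:f(x+z)=y\},\qquad F(v)=\mathbb P(Z+v\in A),\qquad p_1=F(0).$$
The smoothed classifier predicts $y$ at $x+v$ whenever $F(v)>1/2$. Given only $p_1$, find the largest radius within which $\{v:F(v)\le1/2\}$ has probability at most $e^{-k}$ under every blind law.

### 2.3 Certification guarantees in every $\ell_p$ norm

**Theorem 2.1.** Let $N\in\{1,2,\dots,\infty\}$ satisfy $L_N<\infty$. There is a noise $Z$, with $\mathbb P(|Z_i|>t_j)\le100^{-j}$ for all $i$ and all finite $j\le N$, that has the following property. For every Borel set $A$, every blind $V$, and all $p\in[2,\infty]$, $k\ge1$ and $\beta\in(0,1)$,
$$\mathbb P\big(\|V\|_p\le\epsilon\ \text{ and }\ F(V)\le F(0)-\beta\big)\le e^{-k},\qquad
\epsilon=\frac{c\,\beta\,k^{1/p}}{\sqrt{\Delta k}/t_1+\Delta^6L_N}.$$

*Proof.* See Appendices A and B. ∎

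Take $\beta=p_1-1/2$, $t_j=\sigma j^2$ and $N=\infty$. Each coordinate of the noise then has second moment $O(\sigma^2)$. For a fixed window, the radius has order
$$(p_1-\tfrac12)\,\sigma\,k^{1/p-1/2}. \tag{2}$$
This is the worst-case rate with $k$ in place of $d$.

The construction rests on the fact that cumulants add under convolution. A generated perturbation has translation-invariant local cumulants that decay geometrically. If the corresponding cumulants of the noise are random over wider ranges, the perturbation barely changes their law. The difficulty is that arbitrary cumulants need not belong to a probability measure. We obtain positivity from a band-limited base density and a cluster expansion.

### 2.4 The optimal radius under different tail constraints

Say that $Z$ *certifies $r$ at level $k$* if $\mathbb P(F(V)\le1/2)\le e^{-k}$ whenever $p_1\ge0.9$ and $V$ is blind with $\|V\|_\infty\le r$. Let $R(d,k)$ be the supremum of such $r$ over all noises within budget.

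**Theorem 2.2.** Let $1\le k\le d$ and $L=\sum_{j=1}^{\lceil\log d\rceil}1/t_j$. For every budget,
$$\frac{c}{\sqrt{\Delta k}/t_1+\Delta^6L}\ \le\ R(d,k)\ \le\ \frac{C}{\sqrt k/t_1+L}.$$
The upper bound holds even if only i.i.d. perturbations have to be certified.

*Proof.* See Appendix C. ∎

For fixed $\Delta$ and $k$, a dimension-free radius therefore exists if and only if $\sum_j1/t_j<\infty$. This is the Denjoy–Carleman condition of non-quasi-analyticity, applied to the quantiles of the noise. Table 1 evaluates the theorem for $t_j=\sigma j^{1/s}$.

**Table 1.** Order of the optimal $\ell_\infty$ radius for $d\ge3$. Constants depend only on $s$ and $\Delta$.

| Tails of the noise | $R(d,k)$ |
|---|---|
| $0<s<1$ | $\sigma/\sqrt k$ |
| $s=1$ (exponential) | $\sigma/(\sqrt k+\log\log d)$ |
| $1<s<\infty$ | $\sigma/(\sqrt k+(\log d)^{1-1/s})$ |
| $s=\infty$ (bounded) | $\sigma/(\sqrt k+\log d)$ |

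These rates require dependence between the coordinates of the noise.

**Proposition 1.** Let $Z$ have independent coordinates and satisfy (1) for $j=1$. If $d\ge C$ and $r\ge Ct_1d^{-1/4}$, there is a binary classifier with $p_1\ge0.99$ whose smoothed prediction changes on at least 98% of the volume of $[-r,r]^d$.

*Proof.* See Appendix D. ∎

## 3. Discussion

### 3.1 Comparison to related work

The bounds of [1, 13, 23] concern worst-case perturbations and remain valid. Theorem 2.2 recovers their $\ell_\infty$ rate at $k=d$ and describes every smaller $k$. Proposition 1 covers Gaussian, Laplace, uniform and generalized Gaussian product noise. No sharper analysis of those measures, based on $p_1$, can give (2).

A single known perturbation law is easier to handle, since the certifier can sample from it. Theorem 2.1 covers an infinite-dimensional family of laws from one probability, with no assumption on the classifier. To our knowledge, no dimension-free certificate of this kind was known.

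Głuch and Urbanke [6] also interpolate between black-box and white-box attackers. Their universal defense uses secret randomness, and its radius keeps a factor $d^{-1/2}$. Our smoothed classifier is deterministic and may be public. Hiding a signal by randomizing the noise *power* is known in covert communication [21], and can be viewed as the second-order case of our construction.

### 3.2 Attacks with feedback

Suppose an attack has private randomness and receives one of at most $2^m$ transcripts. The transcript may depend arbitrarily on that randomness, the classifier and the input. Suppose also that the output is blind for each fixed transcript. A union bound shows that the attack succeeds within radius (2) with probability at most $2^me^{-k}$.

One example is gradient estimation from i.i.d. Gaussian probes [10], with sign steps and projection onto the $\ell_\infty$ ball. Once the returned scores are fixed, every output coordinate is the same function of the probes at that coordinate. Here $m$ is the total number of score bits. The probes may also be filtered by a kernel supported in $\mathcal N$.

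### 3.3 Certifying most of the $\ell_\infty$ ball

The uniform law on a cube is blind. Thus (2) certifies a fraction $1-e^{-k}$ of the volume of an $\ell_\infty$ ball of radius of order $\sigma/\sqrt k$. With $k=5$, this gives the 99% volume guarantee sought in [9] at a dimension-free radius, although the certified set need not be an $\ell_p$ ball. The same fraction of the vertices is certified, as is the same fraction of the rearrangements of every vector in the ball.

In [9], the shape $s$ grows with $p$. Table 1 shows that against blind $\ell_\infty$ attacks the shape should instead be less than one.

### 3.4 What is left open?

The results concern orders of growth. The constants are large, the exponent in $\Delta^6$ is not optimized, and we report no experiments. For exchangeable attacks, a conditionally i.i.d. noise suffices. For general windows we do not address efficient sampling. Attacks that align their perturbation with the image, including by clipping at saturated pixels, are not blind. They are covered only to the extent that the alignment fits in the feedback bits.

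## 4. Conclusion

Against blind attacks, the dimension in the smoothing barrier is replaced by the attacker's information. One smoothing measure achieves this in all $\ell_p$ norms with $p\ge2$. For a fixed window, the optimal $\ell_\infty$ radius has order $(\sqrt k/t_1+\sum_{j\le\lceil\log d\rceil}1/t_j)^{-1}$, so the tails of the noise determine how much dependence on dimension remains.

## Appendix A. A smoothing measure with random cumulants

Divergences between random vectors refer to their laws. Noise is always independent of the perturbation. We repeatedly use the fact that adding independent noise cannot increase the total variation distance $d_{TV}$.

We first construct the base density as a product, in the manner of Ingham [11].

**Lemma A.1.** There is an entire function $q$, whose restriction to $\mathbb R$ is a positive probability density, such that with $\Lambda=CL_N$,
$$|q^{(m)}|\le\Lambda^mq\ \text{ on }\mathbb R\quad(m\ge0),\qquad\int_{|z|>t_j/3}q\le400^{-j}\quad(j\le N).$$

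*Proof.* Let
$$h(z)=\frac{6(z-\sin z)}{z^3}=\frac32\int_{-1}^1(1-|\xi|)^2e^{\mathrm iz\xi}\,d\xi .$$
On $\mathbb R$, the function $h$ is even and $c/(1+z^2)\le h\le1$. It decreases on $[0,\infty)$. Indeed, $h'$ has the sign of $3\sin z-z(2+\cos z)$, and $z-3\sin z/(2+\cos z)$ has derivative $(1-\cos z)^2/(2+\cos z)^2\ge0$.

The integral gives $|h^{(m)}|\le1$. The derivative of $\xi^m(1-|\xi|)_+^2$ has total variation at most $C(m+1)^2$, so two integrations by parts give $z^2|h^{(m)}(z)|\le C(m+1)^2$. Hence $|h^{(m)}|\le C_0^mh$ for all $m\ge0$, with $C_0$ absolute.

Put $\lambda=1200$, and let $q(z)$ be proportional to $\prod_{j\le N}h(6\lambda z/t_j)$. If $N=\infty$, the product converges locally uniformly on $\mathbb C$ and is positive on $\mathbb R$, because $|h(\zeta)-1|\le e^{|\zeta|}-1$ and $L_N<\infty$. The Leibniz rule gives the derivative bound with $\Lambda=6\lambda C_0L_N$.

For $a\ge2$,
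$$\frac{h(\lambda a)}{h(a)}\le\frac{1+1/(\lambda a)}{\lambda^2(1-1/a)}\le\frac3{\lambda^2}.$$
If $|u|>t_j/(3\lambda)$, this applies to the first $j$ factors of $q(\lambda u)/q(u)$. The other factors are at most one. Substituting $z=\lambda u$ bounds the tail by $\lambda(3/\lambda^2)^j\le400^{-j}$. ∎

The next lemma is a standard form of the polymer expansion [7, 20]. We include a proof because we use it for two different functionals.

**Lemma A.2.** Let $\mathcal L$ be a linear functional on a real or complex commutative normed algebra, with $\mathcal L(1)=1$ and $|\mathcal L(u)|\le\|u\|$. Let $(u_a)$ be a finite family, and attach to each index $a$ a nonempty finite set $S_a$ of *sites*. For a set $\mathcal F$ of indices, write $u_{\mathcal F}=\prod_{a\in\mathcal F}u_a$ and $S_{\mathcal F}=\bigcup_{a\in\mathcal F}S_a$. Assume that $\mathcal L(u_{\mathcal F}u_{\mathcal G})=\mathcal L(u_{\mathcal F})\mathcal L(u_{\mathcal G})$ whenever $S_{\mathcal F}\cap S_{\mathcal G}=\emptyset$. If, for some $\delta\in(0,1]$ and every site $j$,
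$$\sum_{a:\,j\in S_a}\|u_a\|e^{2\delta|S_a|}\le\delta/4, \tag{3}$$
then $\mathcal L\big(\prod_a(1+u_a)\big)\ne0$.

*Proof.* Call a nonempty $\mathcal F$ a *cluster* if the intersection graph of $(S_a)_{a\in\mathcal F}$ is connected. Put $z_a=\|u_a\|e^{\delta|S_a|}$ and
$$B_m=1+\max_j\sum_{\substack{\text{clusters }\mathcal F\\|\mathcal F|\le m,\ j\in S_{\mathcal F}}}\ \prod_{a\in\mathcal F}z_a .$$
From a cluster covering $j$, delete all $a$ with $j\in S_a$. Each remaining component covers a site of some deleted member, and different components cover disjoint sets of sites. Assigning each component to one such site gives
$$B_m\le\max_j\prod_{a:\,j\in S_a}\big(1+z_aB_{m-1}^{|S_a|}\big).$$
Since $B_0=1$, induction and (3) give $B_m\le e^{\delta/4}$.

For a set $U$ of sites, let $\Pi(U)=\mathcal L\big(\prod_{a:S_a\subseteq U}(1+u_a)\big)$. For $j\in U$, expand the product and separate the component covering $j$:
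$$\Pi(U)=\Pi(U\setminus j)+\sum_{\substack{\text{clusters }\mathcal F\\ j\in S_{\mathcal F}\subseteq U}}\mathcal L(u_{\mathcal F})\,\Pi(U\setminus S_{\mathcal F}).$$
We prove $|\Pi(U)|\ge e^{-\delta}|\Pi(U\setminus j)|$ by induction on $|U|$. The induction hypothesis gives $|\Pi(U\setminus S_{\mathcal F})|\le e^{\delta|S_{\mathcal F}|}|\Pi(U\setminus j)|$. The sum therefore has modulus at most $(e^{\delta/4}-1)|\Pi(U\setminus j)|$. The induction closes because $2-e^{\delta/4}\ge e^{-\delta}$ on $[0,1]$. Finally, $\Pi(\emptyset)=1$. ∎

**Theorem A.3.** There is a random vector $Y$, each coordinate of which has density at most $2q$, such that every generated $V$ with $\|V\|_\infty\le r$ satisfies
$$d_{TV}(Y+V,Y)\le C\Delta^6\Lambda r .$$

*Proof.* **An algebra of densities.** Let $\mathcal A$ be the Banach algebra of real power series $a=\sum_\alpha a_\alpha X^\alpha$ in $d$ variables with $\|a\|=\sum_\alpha|a_\alpha|<\infty$. Put $q_d=q^{\otimes d}$ and
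$$Ta=\sum_\alpha a_\alpha\Lambda^{-|\alpha|}\partial^\alpha q_d .$$
By Lemma A.1, $|Ta|\le\|a\|q_d$. Since $\int q^{(m)}=0$ for $m\ge1$, integrating out coordinate $i$ amounts to setting $X_i=0$. Taylor expansion, which converges absolutely by Lemma A.1, gives $Ta(z-v)=T(e^{-\Lambda\langle v,X\rangle}a)(z)$. Hence, for bounded $V$,
$$\mathbb E\,Ta(z-V)=T(Ma)(z),\qquad M(X)=\mathbb E\,e^{-\Lambda\langle V,X\rangle}. \tag{4}$$

**The noise.** Join two coordinates if they read a common seed. This graph has degree at most $\Delta^2$, so a given vertex lies in at most $(e\Delta^2)^{\ell-1}$ connected sets of size $\ell$. Call a multi-index $\alpha\ne0$ *connected* if its support is connected. Put $K=4\Delta^2$. The number of connected $\alpha$ of degree $m$ whose support contains a given coordinate is at most
$$\sum_{\ell=1}^m\binom{m-1}{\ell-1}(e\Delta^2)^{\ell-1}\le K^{m-1}.$$
The connected multi-indices of degree $m$ therefore form at most $nK^{m-1}\le K^m$ orbits under translation by $\Gamma$.

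For each orbit of degree $m$, draw an independent uniform variable on $[-(100K)^{-m},(100K)^{-m}]$. Let $\theta_\alpha$ be the variable of the orbit containing $\alpha$. Then $\sum_\alpha|\theta_\alpha|<\infty$, and we define
$$a_\theta=\exp\Big(\sum_{\alpha\text{ connected}}\theta_\alpha X^\alpha\Big)\in\mathcal A .$$
Given $\theta$, we want $Y$ to have density $Ta_\theta$. This function integrates to one, and its one-dimensional marginals are at most $e^{1/399}q\le2q$. It remains to check its sign.

**Positivity.** Fix $z\in\mathbb R^d$ and let $\mathcal L(a)=Ta(z)/q_d(z)$. This functional has norm one and factorizes over series in disjoint sets of variables. For $t\in[0,1]$ and connected $\alpha$ of degree at most $m_0$, take $u_\alpha=e^{t\theta_\alpha X^\alpha}-1$ and $S_\alpha=\operatorname{supp}\alpha$. Condition (3) holds with $\delta=1$, because
$$\sum_{m\ge1}K^{m-1}\cdot2(100K)^{-m}e^{2m}<\tfrac14 .$$
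Thus $\mathcal L(\prod_\alpha(1+u_\alpha))$ never vanishes. It is real, continuous in $t$, and equal to one at $t=0$, so it is positive at $t=1$. Letting $m_0\to\infty$ gives $Ta_\theta(z)\ge0$.

**Cumulants of the perturbation.** Let $V$ be generated with $\|V\|_\infty\le r$, and put $\varrho=1/(100\Delta^2\Lambda r)$. For complex $X$ with $\max_i|X_i|\le\varrho$, the random variables $u_i=e^{-\Lambda X_iV_i}-1$ are bounded by $1/(50\Delta^2)$. Apply Lemma A.2 in $L^\infty$, with $\mathcal L=\mathbb E$, with $S_i$ the set of seeds read by $i$, and with $\delta=1/\Delta$. The left side of (3) is at most $e^2/(50\Delta)<\delta/4$. So $M$ has no zero in this closed polydisc, and we can write $\log M=\sum_{\alpha\ne0}\kappa_\alpha X^\alpha$ on a neighborhood of it.

The coefficients $\kappa_\alpha$ are real and translation invariant. To compute $\kappa_\alpha$, set the variables outside $\operatorname{supp}\alpha$ to zero, and let $g$ be the resulting restriction of $\log M$. If $\alpha$ is not connected, independence splits $g$ into a sum of functions of two disjoint groups of variables, so $\kappa_\alpha=0$.

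In general, $g(0)=0$ and $\operatorname{Re}g\le|\alpha|\Lambda r\varrho\le|\alpha|/100$. Averaging over the torus $X_i=\varrho e^{\mathrm i\phi_i}$ gives
$$|\kappa_\alpha|\varrho^{|\alpha|}=2\Big|\operatorname{avg}\Big[\Big(\frac{|\alpha|}{100}-\operatorname{Re}g\Big)e^{-\mathrm i\langle\alpha,\phi\rangle}\Big]\Big|\le\frac{|\alpha|}{50}.$$
In particular, $|\kappa_\alpha|\le(2/\varrho)^{|\alpha|}$.

**Absorbing the perturbation.** Put $\chi=200K^2/\varrho=320000\,\Delta^6\Lambda r$. We may assume $\chi\le1/2$, since otherwise the claim is trivial. Then $\sum_\alpha|\kappa_\alpha|<\infty$ and $Ma_\theta=a_{\theta+\kappa}$. By (4), given $\theta$, the vector $Y+V$ has density $Ta_{\theta+\kappa}$.

Thus $Y$ and $Y+V$ arise from $\theta$ and $\theta+\kappa$ through the same Markov kernel. Coupling the uniform variables one orbit at a time gives
$$d_{TV}(Y+V,Y)\le d_{TV}(\theta+\kappa,\theta)\le\frac12\sum_{m\ge1}K^m\Big(\frac2\varrho\Big)^m(100K)^m\le\chi.\qquad∎$$

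For shuffled vectors we use a result of Han and Niles-Weed [8, Theorem 1.2(3)]. Let $P_1,\dots,P_d$ be probability measures with $\chi^2(P_i\|P_j)\le D$ for all $i,j$, and let $\tau$ be a uniform permutation. Then
$$\chi^2\Big(\mathbb E_\tau\bigotimes_iP_{\tau(i)}\ \Big\|\ \Big(\frac1d\sum_iP_i\Big)^{\otimes d}\Big)\le(1+D)^{1+D}-1. \tag{5}$$

**Corollary A.4.** Let $Y'$ be the noise of Theorem A.3 for $\Gamma=\mathbb Z/d\mathbb Z$, one channel and window $\{0\}$. Every shuffled $V$ with $\|V\|_\infty\le r$ satisfies $d_{TV}(Y'+V,Y')\le C\Lambda r$.

*Proof.* We may assume $\Lambda r\le1/20$. Given $\theta$, the coordinates of $Y'$ are i.i.d. with density $q_\theta=Tb$, for a one-variable series $b$ with $\|b-1\|\le1/2$. Hence $q_\theta\ge q/2$ and $|q_\theta'|\le\frac32\Lambda q\le3\Lambda q_\theta$.

Let $V$ rearrange the vector $v$. The densities $q_\theta(\cdot-v_i)$ have pairwise ratios at most $e^{6\Lambda r}\le1+7\Lambda r$, so (5) applies with $D=(7\Lambda r)^2\le1$. Its right side is at most $3D$. Let $V^\circ$ have i.i.d. coordinates drawn from the entries of $v$. Since $d_{TV}\le\frac12\sqrt{\chi^2}$, averaging over $\theta$ gives $d_{TV}(Y'+V,Y'+V^\circ)\le7\Lambda r$. Now apply Theorem A.3 to $V^\circ$. ∎

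## Appendix B. Proof of Theorem 2.1

Let $b=t_1/3$, and let $W$ have i.i.d. coordinates with density $w(z)=b^{-1}\cos^2(\pi z/2b)$ on $[-b,b]$. Write $w_a=w(\cdot-a)$. Then
$$\int(\sqrt{w_a}-\sqrt{w_{a'}})^2\le(a-a')^2\int\big((\sqrt w)'\big)^2=\frac{\pi^2(a-a')^2}{4b^2}. \tag{6}$$
Squared Hellinger distance is subadditive over products and dominates $d_{TV}^2$. Therefore
$$d_{TV}(W+v,W)\le2\|v\|_2/b. \tag{7}$$

The next lemma shows that $W$ also hides conditioning on a rare event. Its proof combines a Hellinger bound on contraction [16] with comparison to an erasure channel [17]. For related entropy inequalities on permutations, see [2].

**Lemma B.1.** Let $V$ be generated or shuffled, with $\|V\|_\infty\le r$. Let $\tilde V$ be $V$ conditioned on an event of probability at least $e^{-k}$, determined by the seeds or the permutation. Then
$$d_{TV}(W+\tilde V,W+V)\le5r\sqrt{\Delta k}/b .$$

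*Proof.* Put $\eta=2\pi^2r^2/b^2$. We may assume $\eta<1$, since otherwise the stated bound exceeds one.

**One coordinate.** Let $P,Q$ be laws on $[-r,r]$ with $dP/dQ$ bounded. Put $\psi=d(P*w)/d(Q*w)-1$ and $m(a)=\int\psi w_a$. By Cauchy–Schwarz and (6),
$$(m(a)-m(a'))^2\le\eta\int\psi^2(w_a+w_{a'}).$$
Averaging over independent $a,a'\sim Q$ gives $\operatorname{Var}_Qm\le\eta\,\chi^2(P*w\|Q*w)$. Also,
$$\chi^2(P*w\|Q*w)=\mathbb E_Pm-\mathbb E_Qm\le\sqrt{\chi^2(P\|Q)\operatorname{Var}_Qm}.$$
So convolution with $w$ contracts $\chi^2$ by the factor $\eta$. The identity
$$d_{KL}(P,Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\frac{dt}t$$
transfers this contraction to $d_{KL}$, for all laws on $[-r,r]$.

**All coordinates.** Condition on the other observed coordinates and apply the chain rule. The divergence with coordinate $i$ observed through noise is at most $\eta$ times the divergence with it observed exactly, plus $1-\eta$ times the divergence with it omitted. Doing this for each coordinate in turn gives
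$$d_{KL}(W+\tilde V,W+V)\le\mathbb E_S\,d_{KL}(\tilde V_S,V_S), \tag{8}$$
where $S$ contains each coordinate independently with probability $\eta$.

**Generated vectors.** Let $\tilde\omega$ be the conditioned seeds, so that $d_{KL}(\tilde\omega,\omega)\le k$. Order the seeds, and write this divergence by the chain rule as $\sum_\gamma\delta_\gamma$. Since $\omega$ has a product law, convexity gives $d_{KL}(\tilde\omega_B,\omega_B)\le\sum_{\gamma\in B}\delta_\gamma$ for every set $B$ of seeds. Take $B$ to be the seeds read by $S$. Each seed belongs to $B$ with probability at most $\Delta\eta$. By data processing, (8) is at most $\Delta\eta k$.

**Shuffled vectors.** Carlen, Lieb and Loss [3, Theorem 1.1] prove that, for a uniform permutation $\tau$ and nonnegative functions $g_i$,
$$\mathbb E\prod_ig_i(\tau_i)\le\prod_i\big(\mathbb E\,g_i(\tau_i)^2\big)^{1/2}.$$
Let $\tilde\tau$ be any random permutation, and take $g_i^2$ to be the density of $\tilde\tau_i$ relative to $\tau_i$. The variational formula for relative entropy gives
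$$\sum_id_{KL}(\tilde\tau_i,\tau_i)\le2\,d_{KL}(\tilde\tau,\tau). \tag{9}$$

Now let $\tilde\tau$ be the conditioned permutation. Let $D_\ell$ be the average of $d_{KL}(\tilde\tau_S,\tau_S)$ over sets of size $\ell$, so that $D_0=0$ and $D_d\le k$. Apply (9) to the remaining $d-\ell$ positions, conditionally on $\tilde\tau_S$. This gives
$$D_{\ell+1}-D_\ell\le\frac2{d-\ell}(D_d-D_\ell),\qquad\text{hence}\qquad D_d-D_\ell\ge\frac{(d-\ell)(d-\ell-1)}{d(d-1)}D_d .$$
Averaging over $\ell\sim\operatorname{Bin}(d,\eta)$ bounds (8) by $(1-(1-\eta)^2)k\le2\eta k$.

In both cases (8) is at most $2\Delta\eta k$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 2.1.* Let $Z=Y+Y'+W$, with independent summands. By Lemma A.1 and the marginal bounds, $\mathbb P(|Z_i|>t_j)\le4\cdot400^{-j}\le100^{-j}$.

The claimed inequality is preserved under mixtures, so let $V$ be generated or shuffled. Suppose that the event
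$$\mathcal E=\{\|V\|_p\le\epsilon,\ F(V)\le F(0)-\beta\}$$
has probability greater than $e^{-k}$. Put $r=\epsilon k^{-1/p}$ and $V_i'=V_i\mathbf 1\{|V_i|\le r\}$. Then $V'$ is of the same kind as $V$.

Let $(\tilde V,\tilde V')$ be $(V,V')$ conditioned on $\mathcal E$. For finite $p$ we have $\|\tilde V-\tilde V'\|_2^2\le r^{2-p}\epsilon^p=r^2k$. For $p=\infty$ the difference is zero. By (7), Lemma B.1, and either Theorem A.3 or Corollary A.4,
$$\begin{aligned}
\beta\le F(0)-\mathbb EF(\tilde V)&\le d_{TV}(Z+\tilde V,Z+\tilde V')+d_{TV}(Z+\tilde V',Z+V')+d_{TV}(Z+V',Z)\\
&\le\frac{2r\sqrt k}b+\frac{5r\sqrt{\Delta k}}b+C\Delta^6\Lambda r\\
&\le Cr\big(\sqrt{\Delta k}/t_1+\Delta^6L_N\big).
\end{aligned}$$
This is a contradiction when the constant $c$ in the definition of $\epsilon$ is small enough. ∎

## Appendix C. Proof of Theorem 2.2

**Achievability.** Take $Z$ from Theorem 2.1 with $N=\lceil\log d\rceil$, and replace it by zero whenever $\|Z\|_\infty>t_N$. The new noise satisfies (1) for every $j$. The replacement has probability at most $d\,100^{-N}\le e/100<0.03$, so it changes $F$ by less than $0.03$ everywhere. Theorem 2.1 with $p=\infty$ and $\beta=1/3$ gives the lower bound on $R(d,k)$.

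For the converse, we show that a certifying noise must have a small empirical Fourier transform at many high frequencies. Light tails forbid this, by the following quantitative version of Beurling's gap theorem. The proof adapts his harmonic measure argument; see [12, Chapter VII]. Write $\hat\nu(\xi)=\int e^{\mathrm i\xi z}d\nu(z)$.

**Lemma C.1.** Let $1=t_1\le\dots\le t_N$ and $\Xi\ge1$. Let $\nu$ be a probability measure on $\mathbb R$ with $\nu(|z|>t_j)\le e^{-j}$ for $j\le N$. Suppose that $|\hat\nu|\le17e^{-N/2}$ on a Borel set $J\subseteq[\Xi,2\Xi]$ of measure $|J|\ge\Xi/20$. Then $L_N\le C\Xi$.

*Proof.* Put $Q(u)=\#\{j\le N:t_j\le u\}$, so that $\nu(|z|>u)\le e^{-Q(u)}$.

Let $a$ minimize $|J\cap[\Xi,\xi]|-(\xi-\Xi)/40$ over $\xi\in[\Xi,2\Xi]$. Then $|J\cap[a,a+y]|\ge y/40$ whenever $a+y\le2\Xi$. The function being minimized is zero at $\Xi$ and at least $\Xi/40$ at $2\Xi$, so also $|J\cap[a,2\Xi]|\ge\Xi/40$. Hence
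$$|J\cap[a,a+y]|\ge y/80\qquad(0<y\le2\Xi). \tag{10}$$
Define the entire function
$$H(u)=\int_{-a}^a\hat\nu(\xi)e^{-\mathrm i\xi u}\,d\xi .$$

**$H$ decays on the real line.** For $u\ge0$, let $G_u(\zeta)=\int_{z\le u}e^{\mathrm i\zeta(z-u)}d\nu(z)$. This function is holomorphic in the lower half-plane, continuous up to its boundary, and bounded by one there. On $\mathbb R$ it differs from $e^{-\mathrm i\xi u}\hat\nu(\xi)$ by at most $e^{-Q(u)}$. Therefore $|G_u|\le18e^{-Q(u)/2}$ on $J\cup(-J)$.

Consider the points $\pm(a-y)-\mathrm iy$ with $0<y\le a$. They form a broken line from $-a$ to $a$ through $-\mathrm ia$. At such a point, the Poisson kernel is at least $1/(5\pi y)$ on $\pm[a,a+y]$. By (10), the set $J\cup(-J)$ has harmonic measure at least $\vartheta=1/(400\pi)$. The Poisson inequality for $\log|G_u|$ then gives $|G_u|\le18e^{-\vartheta Q(u)/2}$ on the broken line.

Moving the integral of $G_u$ from $[-a,a]$ to the broken line yields
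$$|H(u)|\le C\Xi\,e^{-\vartheta Q(|u|)/2}. \tag{11}$$
Reflecting $\nu$ proves (11) for $u<0$ as well.

**$H$ is not small everywhere.** For $|\xi|\le1/2$,
$$\operatorname{Re}\hat\nu(\xi)\ge(1-e^{-1})\cos\tfrac12-e^{-1}>0.18 .$$
Fix a smooth probability density $\psi$ supported in $[-1/2,1/2]$, and write $\psi(\xi)=\int\check\psi(u)e^{-\mathrm i\xi u}du$ with $\check\psi\in L^1$. Since $a\ge1$,
$$\operatorname{Re}\int H(u+\mathrm i)\check\psi(u)\,du=\operatorname{Re}\int\hat\nu(\xi)e^\xi\psi(\xi)\,d\xi>0.1 .$$
So $|H(u_0+\mathrm i)|\ge c$ for some real $u_0$.

**Comparison.** The function $e^{\mathrm iau}H(u)$ is bounded in the upper half-plane. Apply the Poisson inequality at $u_0+\mathrm i$, together with (11). On the half-line starting at $u_0$ and pointing away from the origin, $Q(|u|)\ge Q(|u-u_0|)$. We obtain
$$\log c-a\le\log(C\Xi)-\frac\vartheta{2\pi}\int_0^\infty\frac{Q(u)}{1+u^2}\,du .$$
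The integral equals $\sum_{j\le N}\arctan(1/t_j)\ge\frac\pi4L_N$. Since $a\le2\Xi$ and $\Xi\ge1$, the lemma follows. ∎

**The converse.** Rescale so that $t_1=1$. Let $Z$ be within budget and certify $r>0$ at level $k$. All the blind laws used below are i.i.d.

*Step 1: $r<3$.* Let $A_0$ be the set of vectors with more than half of their coordinates in $[-1,1]$. By Markov's inequality, $\mathbb P(Z\in A_0)\ge0.98$. If $z\in A_0$, then $z+(3,\dots,3)\notin A_0$. For $A=A_0$ this gives $F(3,\dots,3)\le0.02$, so $r<3$.

*Step 2: $r\le500/\sqrt k$.* Suppose otherwise. Let $\operatorname{cl}(z)$ be $z$ clipped to $[-4,4]$. For $s\in\{\pm1\}^d$ put
$$S_s(z)=\sum_is_i\operatorname{cl}(z_i),\qquad A_s=\{z:S_s(z)\le40\sqrt d\}.$$
Choose $s$ uniformly at random. Let $U_i=rs_i\varepsilon_i$, where the $\varepsilon_i$ are independent signs with mean $\rho=\sqrt{k/(8d)}$.

Given $Z$, both $S_s(Z)$ and $S_s(Z+U)$ are sums of independent terms and have variance at most $16d$. The first has mean zero. If $Z\in A_0$, the second has mean
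$$\frac\rho2\sum_i\big(\operatorname{cl}(Z_i+r)-\operatorname{cl}(Z_i-r)\big)\ge\frac{\rho rd}2\ge80\sqrt d .$$
By Chebyshev's inequality and averaging, some fixed $s$ satisfies
$$\mathbb P(Z\notin A_s)+\mathbb P(Z+U\in A_s)\le0.04 .$$
For $A=A_s$ we have $p_1\ge0.96$ and $\mathbb P(F(U)\le1/2)\ge0.9$.

Let $V$ be uniform on $\{\pm r\}^d$. The certificate gives $\mathbb P(F(V)\le1/2)\le e^{-k}$. By data processing,
$$0.9k-\log2\le d_{KL}(U,V)\le d\rho^2=k/8,$$
which is false for $k\ge1$.

*Step 3: $r\le C/L$.* Put $\Xi=\pi/r>1$, and let $\nu_z$ be the empirical law of the coordinates of $z$. For $\xi\ge\Xi$, take $V_i=\varepsilon_i\pi/(2\xi)$ with independent uniform signs. Then $\|V\|_\infty\le r$ and
$$\hat\nu_{Z+V}(\xi)=\frac{\mathrm i}d\sum_j\varepsilon_je^{\mathrm i\xi Z_j},\qquad\mathbb E|\hat\nu_{Z+V}(\xi)|^2=\frac1d .$$
Let $A=\{z:|\hat\nu_z(\xi)|>10/\sqrt d\}$. Then $\mathbb EF(V)\le0.01$, so $\mathbb P(F(V)\le1/2)\ge0.98>e^{-k}$. The certificate therefore forces $\mathbb P(Z\in A)<0.9$.

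It follows that the random set
$$J=\{\xi\in[\Xi,2\Xi]:|\hat\nu_Z(\xi)|\le10/\sqrt d\}$$
has expected measure at least $\Xi/10$. Thus $|J|\ge\Xi/20$ with probability at least $0.05$. By (1) and Markov's inequality, the probability that $\nu_Z(|z|>t_j)>e^{-j}$ for some $j$ is at most $\sum_{j\ge1}(e/100)^j<0.03$.

With $N=\lceil\log d\rceil$ we have $10/\sqrt d\le17e^{-N/2}$. So some realization of $\nu_Z$ satisfies all hypotheses of Lemma C.1, and $L\le C\pi/r$.

Steps 2 and 3 together give $r\le C/(\sqrt k+L)$. ∎

## Appendix D. Proof of Proposition 1

Rescale so that $t_1=1$, and put $S(z)=\sum_i\cos z_i$. By (1),
$$\mu:=\mathbb ES(Z)\ge(0.99\cos1-0.01)\,d\ge d/2 .$$
Let $V$ be uniform on $[-r,r]^d$. Then $\mathbb ES(Z+V)=\mu\sin(r)/r$. Since $1-\sin(r)/r\ge\min(r^2,1)/7$, the hypotheses on $r$ and $d$ give $\mathbb ES(Z+V)\le\mu-20\sqrt d$.

By independence, $S(Z)$ and $S(Z+V)$ both have variance at most $d$. For $A=\{z:S(z)\ge\mu-10\sqrt d\}$, Chebyshev's inequality gives $p_1\ge0.99$ and $\mathbb EF(V)\le0.01$. Hence $F(V)<1/2$ with probability at least $0.98$. ∎
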